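# A short proof, with corrections, of the convergence and optimum parameter theorems for the PSD method on two-cyclic matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louka, Missirlis and Tzaferis gave convergence conditions and optimum real parameters for the preconditioned simultaneous displacement (PSD) method when the Jacobi matrix has two-cyclic block form and its spectrum is either real or purely imaginary. We treat both problems by a short, self-contained argument. For a real spectrum we obtain their theorems as stated. For an imaginary spectrum we obtain their convergence conditions for a positive extrapolation parameter. A $4\times4$ example shows that their conditions for a negative parameter and their general formula for the optimum are incorrect, and we prove the correct statements under the same hypotheses. The imaginary case rests on one formula for the spectral radius and one quadratic identity.

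*AMS classification:* 65F10

*Keywords:* Iterative method; Two-cyclic matrices; PSD method; Extrapolated SOR method; Optimum parameters

## 1. Introduction

The preconditioned simultaneous displacement (PSD) method of Evans and Missirlis [3] solves a nonsingular system

$$Au=b,\qquad A\in\mathbb C^{N,N},$$

by extrapolating the symmetric successive overrelaxation (SSOR) method. It has a relaxation parameter $\omega$ and an extrapolation parameter $\tau$.

For two-cyclic matrices, D'Sylva and Miles [2] and Lynn [6] related SSOR to SOR with parameter $\omega(2-\omega)$; see [12] for the $p$-cyclic case. The corresponding relation for PSD [8] links it to the extrapolated SOR (ESOR) method, which was studied by Šisler [10], Hadjidimos [4], Niethammer [9], and Avdelas and Hadjidimos [1]. For imaginary Jacobi eigenvalues, Šisler [11] gave approximate optimum parameters for a two-parameter method, and Missirlis [7] analysed the convergence and optimization of ESOR.

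The main result of Louka, Missirlis and Tzaferis [5] describes the convergence domain and the optimum parameters of PSD when the Jacobi eigenvalues are all real [5, Theorems 3.1 and 4.1] or all imaginary [5, Theorems 3.3 and 4.3]. Their real case uses the monotonicity of explicit root formulas. Their imaginary case is transferred from the analysis in [7].

The aim of this note is a direct proof that imports none of these results. The imaginary case cannot be proved entirely as printed, because parts of it are false. What we prove is the following.

- Theorems 3.1 and 4.1 of [5] hold as stated.
- The cases $\tau>0$ of [5, Theorem 3.3] hold as stated. The cases $\tau<0$ do not, and Theorem 3.2 below gives the exact domain.
- Theorem 4.3 of [5] fails in general. Theorems 4.2 and 4.3 below give the minimum and all minimizers for every imaginary spectrum. They contain Corollaries 4.1 and 4.2 of [5].

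The simplification comes from working with the characteristic quadratics instead of formulas for their roots. Each quadratic is a convex combination of the extreme one and a perfect square. Locating the zeros of a quadratic through its values at a few points is a classical device, as in the Schur–Cohn type test used by Young [13]. We are not aware of an earlier statement of Theorem 4.2. We know [7] only as it is quoted in [5].

Section 2 derives the eigenvalue relation. Sections 3 and 4 treat convergence and optimization. Section 5 compares PSD with related methods, and Section 6 concludes.

## 2. The functional relationship

Let $A$ be partitioned into $2\times2$ blocks, with nonsingular block diagonal part $D$. The Jacobi matrix is

$$B=I-D^{-1}A=\begin{bmatrix}0&B_{12}\\ B_{21}&0\end{bmatrix}=L+U, \tag{1}$$

where $L$ and $U$ are its strictly lower and upper block triangular parts. For real $\omega$ and real $\tau\ne0$, the PSD iteration matrix is

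$$\mathscr D_{\tau,\omega}=I-\tau\mathscr B_\omega,\qquad \mathscr B_\omega=(I-\omega U)^{-1}(I-\omega L)^{-1}(I-B).$$

We write $S$ for its spectral radius, so that convergence means $S<1$. The ESOR iteration matrix with real parameters $\tau,w$ is $I-\tau(I-wL)^{-1}(I-B)$. The choice $w=1$ gives the extrapolated Gauss–Seidel (EGS) method. Put

$$\hat\omega=\omega(2-\omega)=1-(\omega-1)^2 .$$

The next relation is known [8,5]. We include a proof for completeness.

**Theorem 2.1.** *The eigenvalues of $\mathscr B_\omega$ are exactly the zeros of the polynomials*

$$q_\beta(\lambda)=(\lambda-1)^2-\beta^2(1-\hat\omega\lambda),\qquad \beta\in\sigma(B). \tag{2}$$

*The same holds for $(I-wL)^{-1}(I-B)$, with $w$ in place of $\hat\omega$.*

**Proof.** Let $M=(I-\omega_1L)(I-\omega_2U)$ and $w=\omega_1+\omega_2-\omega_1\omega_2$. Let $\kappa_1,\dots,\kappa_m$ be the nonzero eigenvalues of $K=B_{21}B_{12}$, with multiplicity. Since $\det M=1$, the characteristic polynomial of $M^{-1}(I-B)$ is

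$$\det\begin{bmatrix}(\lambda-1)I&(1-\lambda\omega_2)B_{12}\\ (1-\lambda\omega_1)B_{21}&(\lambda-1)I+\lambda\omega_1\omega_2K\end{bmatrix}
=(\lambda-1)^{N-2m}\prod_{j=1}^m\big[(\lambda-1)^2-\kappa_j(1-w\lambda)\big].$$

Indeed, for $\lambda\neq1$ the Schur complement of the first block is $(\lambda-1)I-\frac{1-w\lambda}{\lambda-1}K$. Taking $\omega_1=\omega_2=0$ shows that the eigenvalues of $B$ are the numbers $\pm\sqrt{\kappa_j}$ together with $N-2m$ zeros. Taking $(\omega_1,\omega_2)=(\omega,\omega)$ and $(w,0)$ gives the two assertions. $\square$

Throughout, $\underline\mu$ and $\bar\mu$ are the least and greatest moduli of the eigenvalues of $B$. In both cases below, $\lambda_\pm$ denote the zeros of (2) for $|\beta|=\bar\mu$, with $\lambda_-\le\lambda_+$ when they are real.

## 3. Convergence

### 3.1. The real case

**Lemma 3.1.** *If the matrix $B$ of (1) has a real spectrum, then*

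$$\lambda_-\le1\le\lambda_+,\qquad \lambda_+\lambda_-=1-\bar\mu^2,\qquad S=\max|1-\tau\lambda_\pm|.$$

**Proof.** Since $q_\beta(1)=-\beta^2(\omega-1)^2\le0$, the zeros of each $q_\beta$ are real and enclose $1$. Their product is $1-\beta^2$.

It remains to show that every zero $\lambda$ of $q_\beta$ lies in $[\lambda_-,\lambda_+]$. If $\beta=0$, then $\lambda=1$. Otherwise (2) gives $1-\hat\omega\lambda\ge0$, so $q_{\bar\mu}(\lambda)\le q_\beta(\lambda)=0$. $\square$

**Theorem 3.1.** *If the matrix $B$ of (1) has a real spectrum, then $S<1$ if and only if $\bar\mu<1$ and $0<\tau<2/\lambda_+$.*

**Proof.** By Lemma 3.1, $S<1$ means $0<\tau\lambda_\pm<2$. Since $\lambda_+>0$, this is equivalent to $0<\tau<2/\lambda_+$ and $\lambda_->0$. The last condition is $\bar\mu<1$. $\square$

### 3.2. The imaginary case

Let the eigenvalues of $B$ be $\pm i\mu$ with $\mu\ge0$. Put

$$x=1+\underline\mu^2,\qquad y=1+\bar\mu^2,\qquad s=\sqrt y,\qquad d=\bar\mu\,|\omega-1|.$$

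By (2),

$$\lambda_+\lambda_-=y,\qquad \lambda_++\lambda_-=2+\hat\omega\bar\mu^2=1+y-d^2. \tag{3}$$

The substitution $\nu=1-\tau\lambda$ shows that the eigenvalues of $\mathscr D_{\tau,\omega}$ are the zeros of the real monic quadratics

$$p_\mu(\nu)=(\nu+\tau-1)^2+\mu^2\tau(\tau-\hat\omega+\hat\omega\nu).$$

These are affine in $\mu^2$, and $p_0$ is a perfect square. They satisfy

$$p_\mu(1)=(1+\mu^2)\tau^2,\qquad p_\mu(0)=1+(1+\mu^2)\,\tau\,(\tau-h(\mu)), \tag{4}$$

where

$$h(\mu)=\frac{2+\hat\omega\mu^2}{1+\mu^2}=\hat\omega+\frac{2-\hat\omega}{1+\mu^2}.$$

We write $P=p_{\bar\mu}$ and $Q=p_{\underline\mu}$. The zeros of $P$ are $1-\tau\lambda_\pm$. Since $P(1)=y\tau^2$ and $P(1)\le(1+S)^2$, we have

$$s|\tau|\le1+S. \tag{5}$$

**Lemma 3.2.** *If the matrix $B$ of (1) has a purely imaginary spectrum, then*

$$S^2=\max\big\{|1-\tau\lambda_+|^2,\ |1-\tau\lambda_-|^2,\ Q(0)\big\}.$$

**Proof.** Call the right-hand side $\rho^2$, with $\rho\ge0$. Since $Q(0)$ is a product of two eigenvalues, $S\ge\rho$.

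Conversely, let $\underline\mu\le\mu\le\bar\mu$. If the zeros of $p_\mu$ are nonreal or equal, their squared modulus is $p_\mu(0)\le\max\{P(0),Q(0)\}\le\rho^2$. If they are real and distinct, then $\mu>0$. In that case they lie in $[-\rho,\rho]$, because $p_\mu\ge(\mu/\bar\mu)^2P>0$ on the rest of the real line. $\square$

**Theorem 3.2.** *If the matrix $B$ of (1) has a purely imaginary spectrum, then $S<1$ if and only if one of the cases of Table 1 holds.*

**Table 1.** Convergence domain in the imaginary case, with $d=\bar\mu|\omega-1|$. Cases 1 and 2 are empty unless $h(\underline\mu)<0$.

| Case | $\tau$-domain | $\omega$-domain |
|---|---|---|
| 1 | $\max\{2/\lambda_-,\,h(\underline\mu)\}<\tau<0$ | $s+1\le d$ |
| 2 | $h(\underline\mu)<\tau<0$ | $\sqrt{1+y}<d\le s+1$ |
| 3 | $0<\tau<h(\bar\mu)$ | $s-1\le d<\sqrt{1+y}$ |
| 4 | $0<\tau<2/\lambda_+$ | $d\le s-1$ |

**Proof.** By (3), the numbers $\lambda_\pm$ are positive for $d\le s-1$, conjugate for $s-1\le d\le s+1$, and negative for $d\ge s+1$. In the middle range $|1-\tau\lambda_\pm|^2=P(0)$. Hence $\max|1-\tau\lambda_\pm|<1$ exactly when $\tau$ lies strictly between $0$ and $T$, where in the three ranges

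$$T=\frac2{\lambda_+},\qquad T=h(\bar\mu)=\frac{1+y-d^2}{y},\qquad T=\frac2{\lambda_-},$$

respectively. By Lemma 3.2 and (4), the only further requirement is that $\tau$ lie strictly between $0$ and $h(\underline\mu)$. Note that $h(\bar\mu)\le h(\underline\mu)$, since $\hat\omega<2$.

For $\tau>0$, the first requirement gives $P(0)<1$, hence $\tau<h(\bar\mu)$, and so it implies the second. This yields cases 3 and 4. For $\tau<0$, the two requirements read $\tau>\max\{T,h(\underline\mu)\}$. This yields cases 1 and 2. $\square$

Cases 3 and 4 are those of [5, Table 1]: the endpoints $\omega_5(\bar\mu),\omega_6(\bar\mu)$ used there solve $d=s-1$, and $\omega_3(\bar\mu),\omega_4(\bar\mu)$ solve $d=\sqrt{1+y}$. If $\underline\mu=0$, only these two cases occur, since $h(0)=2$. Cases 1 and 2 differ from those of [5], and the change is necessary.

**Example 3.1.** Let $A=I-B$ with $B_{12}=-B_{21}=\operatorname{diag}(\sqrt3,\sqrt8)$, so that $\underline\mu^2=3$ and $\bar\mu^2=8$. Take $\omega=1+\sqrt3$, so that $\hat\omega=-2$. Cases 1 and 2 of [5, Table 1] both assert convergence for $-1<\tau<0$. However, $\lambda_-=-7-2\sqrt{10}$, and for $\tau=-1/2$ the eigenvalue $1-\tau\lambda_-$ is less than $-5$.

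## 4. Optimum parameters

### 4.1. The real case

**Theorem 4.1.** *If the matrix $B$ of (1) has a real spectrum and $\bar\mu<1$, then the minimum of $S$ is $\bar\mu^2/(2-\bar\mu^2)$. It is attained at $\omega_0=1$, $\tau_0=2/(2-\bar\mu^2)$.*

**Proof.** We use the classical estimate for Richardson's iteration. By Lemma 3.1,

$$1-S\le\tau\lambda_-=\tau\lambda_+\,\frac{1-\bar\mu^2}{\lambda_+^2}\le(1+S)(1-\bar\mu^2),$$

so $S\ge\bar\mu^2/(2-\bar\mu^2)$. For $\omega=1$ we have $\lambda_+=1$ and $\lambda_-=1-\bar\mu^2$, and $\tau_0$ gives equality. $\square$

### 4.2. The imaginary case

Assume first that $\underline\mu<\bar\mu$, and put

$$\theta=\underline\mu^2/\bar\mu^2\in[0,1),\qquad k=\sqrt{\frac{1-\theta}{1+\theta}}\in(0,1].$$

Then

$$Q(\nu)=\theta P(\nu)+(1-\theta)(\nu+\tau-1)^2,\qquad x=\theta y+1-\theta. \tag{6}$$

Let $\ell$ be the positive root of

$$\ell^2-y=k(\ell^2-2\ell+y). \tag{7}$$

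The left side minus the right side is strictly increasing for $\ell>0$, negative at $s$, and nonnegative at $y$. Thus $\ell$ is well defined and $s<\ell\le y$.

**Theorem 4.2.** *Let the matrix $B$ of (1) have a purely imaginary spectrum with $0\le\underline\mu<\bar\mu$. Let $c$ be the point of $[s,\ell]$ nearest to $x$. Then the minimum of $S$ is*

$$r=\frac{(1-\theta)(c-1)^2}{c^2-x}, \tag{8}$$

*and it is attained exactly at*

$$\tau_0=\frac{1+r}{c},\qquad \omega_0=1\pm\frac1{\bar\mu}\sqrt{\frac{(c-1)(y-c)}{c}}. \tag{9}$$

**Proof.** Since $c^2\ge y>x\ge1$, we have $r>0$. By (3), $\omega$ takes one of the values (9) exactly when $\{\lambda_+,\lambda_-\}=\{c,y/c\}$.

*An identity.* Like every monic quadratic, $Q$ satisfies $(1+r)(r+Q(0))=Q(-r)+rQ(1)$. By (4) and (6), this reads

$$(1+r)(r+Q(0))=\theta P(-r)+\varphi(\tau),\qquad \varphi(\tau)=(1-\theta)(1+r-\tau)^2+rx\tau^2 .$$

From $1+r=c\tau_0$ and (8) we get

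$$\varphi(\tau_0)=r(1+r)^2,\qquad \varphi'(\tau_0)=2\tau_0\big[rx-(1-\theta)(c-1)\big]=\frac{2r(1+r)}{c-1}(x-c).$$

Expanding $\varphi$ about $\tau_0$ therefore gives, for all $\tau$ and $\omega$,

$$(1+r)\big(Q(0)-r^2\big)=\theta P(-r)+\frac{2r(1+r)}{c-1}(x-c)(\tau-\tau_0)+(1-\theta+rx)(\tau-\tau_0)^2. \tag{10}$$

*The parameters (9) give $S=r$.* For these parameters the zeros of $P$ are $-r$ and $\nu_1=1-(1+r)y/c^2\ge-r$. Then (10) gives $Q(0)=r^2$. By Lemma 3.2 it remains to check that $\nu_1\le r$, that is,

$$r\ge\frac{c^2-y}{c^2+y}. \tag{11}$$

We have

$$2(c^2-x)\big[r(c^2+y)-(c^2-y)\big]=(1-\theta)(c^2-2c+y)^2-(1+\theta)(c^2-y)^2,$$

since by (6) and (8) both sides equal $4(1-\theta)c(c-1)(y-c)-2\theta(c^2-y)^2$. As $s\le c\le\ell$, we also have $0\le c^2-y\le k(c^2-2c+y)$. Hence (11) holds, with equality when $c=\ell$.

*No other parameters give $S\le r$.* Suppose $S\le r$. Then $Q(0)\le r^2$, $|P(0)|\le r^2$ and $P(-r)\ge0$. We claim that $(x-c)(\tau-\tau_0)\ge0$. This is clear if $x=c$.

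- If $x<c$, then $c=s$, and (5) gives $\tau\le\tau_0$.
- If $x>c$, then $c=\ell$. Equality in (11) gives $\tau_0=2c/(c^2+y)$, and so $r=k(1-\tau_0)$ by (7). By (6),
$$(1-\theta)(1-\tau)^2=Q(0)-\theta P(0)\le(1+\theta)r^2 .$$
Thus $k(1-\tau)\le r$, and $\tau\ge\tau_0$.

So the left side of (10) is nonpositive and the three terms on the right are nonnegative. It follows that $\tau=\tau_0$ and $\theta P(-r)=0$.

If $\theta=0$, then $x=1$, $c=s$ and $P(1)=(1+r)^2$, which forces both zeros of $P$ to equal $-r$. Hence $P(-r)=0$ for every $\theta$. This says that $c$ is one of $\lambda_\pm$, and by (3) the other is $y/c$. $\square$

Table 2 lists the three forms of (8). The first two follow from $1-\theta=(y-x)/(y-1)$, and the third from equality in (11).

**Table 2.** The optimum in the imaginary case, for $\underline\mu<\bar\mu$.

| Condition | $c$ | Minimum of $S$ |
|---|---|---|
| $x\le s$ | $s$ | $\dfrac{s-1}{s+1}$ |
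| $s\le x\le\ell$ | $x$ | $\dfrac{\underline\mu^2(\bar\mu^2-\underline\mu^2)}{\bar\mu^2(1+\underline\mu^2)}$ |
| $\ell\le x$ | $\ell$ | $\dfrac{\ell^2-y}{\ell^2+y}$ |

In the first row $\tau_0=2/(1+s)$ and $d=s-1$. For $\underline\mu=0$ this is [5, Corollary 4.1]. The remaining case is [5, Corollary 4.2].

**Theorem 4.3.** *If the matrix $B$ of (1) has a purely imaginary spectrum with $\underline\mu=\bar\mu$, then the minimum of $S$ is $0$. It is attained exactly when $(d,\tau)=(s-1,1/s)$ or $(d,\tau)=(s+1,-1/s)$.*

**Proof.** The only eigenvalues are $1-\tau\lambda_\pm$, so $S=0$ means $\lambda_+=\lambda_-=1/\tau$. Now apply (3). $\square$

**Remark.** Let $0<\underline\mu<\bar\mu$. In our notation, [5, Theorem 4.3] asserts that the minimum occurs at $d=s-1$, $\tau=(x+s)/(x(1+s))$, and that it equals

$$\frac1{1+s}\sqrt{\frac{(x-1)(y-x)}{x}}. \tag{12}$$

At these parameters $\sqrt{Q(0)}$ equals (12), and $P$ has the double zero $-(y-x)/(x(1+s))$. By Lemma 3.2, (12) is the spectral radius there exactly when $x\ge s$. By Theorem 4.2, these parameters are optimal exactly when $x=s$.

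**Example 4.1.** The failure can be checked without Theorem 4.2. For the matrix of Example 3.1, (12) equals $\sqrt{15}/8=\sqrt{240}/32$. Take $\tau=47/128$ and $\omega=1\pm\sqrt{15/32}$. Then $P$ has the zeros $-15/32$ and $89/512$, and $Q$ has nonreal zeros with product $(15/32)^2$. Thus $S=15/32<\sqrt{15}/8$.

## 5. Comparisons

The SSOR method is the case $\tau=\hat\omega$ of PSD, and the preconditioned Jacobi (PJ) method is the case $\tau=1$.

### 5.1. The real case

Let $0<\bar\mu<1$. By Theorems 2.1 and 4.1, the optimum PSD matrix has the same spectrum as the EGS matrix with parameter $\tau_0$.

Both SSOR and PJ have $\tau\le1$. For them Lemma 3.1 gives $S\ge1-\lambda_-\ge\bar\mu^2$, with equality at $\omega=1$. Optimum PSD is therefore strictly faster than either, and the ratio of the optimum rates $-\log S$ tends to $2$ as $\bar\mu\to1$.

### 5.2. The imaginary case

Let $\bar\mu>0$. The proofs of Lemma 3.2 and Theorem 4.2 do not use the restriction $\hat\omega\le1$, so by Theorem 2.1 they apply to ESOR with any real $w$. Together with Theorem 4.3, this shows that *PSD and ESOR have the same minimum spectral radius*, as asserted in [5].

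For SSOR, $P(0)=Q(0)=(1-\tau)^2$, so $\tau\ge1-S$. Then (5) gives $S\ge(s-1)/(s+1)$. For PJ, (5) gives $S\ge s-1$, and $Q(0)=(\underline\mu/\bar\mu)^2P(0)$. By Lemma 3.2, both bounds are attained at $d=s-1$, where $\lambda_\pm=s$ and $\hat\omega=2/(1+s)$.

Thus optimum SSOR is strictly faster than optimum PJ. By Theorems 4.2 and 4.3, optimum PSD is strictly faster than optimum SSOR exactly when

$$1+\underline\mu^2>\sqrt{1+\bar\mu^2},$$

and otherwise the two have the same rate. The strict inequality [5, (74)] requires this condition.

## 6. Remarks and conclusions

For a Jacobi matrix of the form (1) with real or purely imaginary spectrum, the spectral radius of PSD is determined by the two numbers $1-\tau\lambda_\pm$ and, in the imaginary case, the single coefficient $Q(0)$. The convergence domains follow directly. The optimum follows from one chain of inequalities in the real case and from identity (10) in the imaginary case.

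The central conclusion of [5] stands: in terms of spectral radius, optimum PSD reduces to EGS for a real spectrum with $\bar\mu<1$, and to optimum ESOR for an imaginary spectrum. The domain for $\tau<0$ and the imaginary optimum should be replaced by Tables 1 and 2. We have not re-examined the separate convergence domains given in [5] for SSOR and PJ, or the $p$-cyclic relation for $p>2$, since the PSD theorems do not depend on them.
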